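\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{rem}{Remark}
\newcommand{\bp}{\bar{\pi}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\title{The critical signal/noise ratio in multi-level monotonicity testing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Golubev and Pouet on the critical signal/noise ratio of the multi-level maximum a posteriori probability (MAP) test of monotonicity. The idea is that the prior on the resolution levels drops out of the problem. For every spread-out prior, the test behaves as if it thresholded the $n_h$ standardized Haar coefficients of each level at $\sqrt{2\log n_h}$. Only the Gaussian tail asymptotics and Markov's inequality are needed. The same argument yields the theorem on the adaptive test and the lower bound for the Bayes test. The upper bound stated for the Bayes test turns out to require an additional assumption, and we prove a corrected version.
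\end{abstract}

\section{Introduction}

Suppose that a function $f$ is observed in the model
\[
Y(t)=f(t)+\sigma n(t),\quad t\in[0,1],
\]
where $n(\cdot)$ is a standard white Gaussian noise and $\sigma>0$ is known, and that we have to decide whether $f$ is non-decreasing.

For the regression version of this problem, Ghosal, Sen, and van der Vaart \cite{GS} proposed a test built on local signs, and Hall and Heckman \cite{HH} one built on local slopes. D\"umbgen and Spokoiny \cite{DS} treated the white noise model with a multiscale statistic. Golubev and Pouet \cite{GP} work with the Haar coefficients of $f$, which brings the problem close to the multichannel detection studied by Burnaev and Golubev \cite{BG}.

Their setting is as follows. Let $\mathcal{H}=\{2^{-k}:k\ge1\}$. Throughout the paper, $h$ and $k$ are related by $h=2^{-k}$. The grid $\mathcal{G}_h=\{h,3h,\ldots,1-h\}$ has $n_h=2^{k-1}$ points. If $f$ is non-decreasing, then all the coefficients
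\[
\theta_{h,t}=\frac1h\int_t^{t+h}f(u)\,du-\frac1h\int_{t-h}^tf(u)\,du,\quad h\in\mathcal{H},\ t\in\mathcal{G}_h,
\]
are nonnegative. Replacing $f$ by $Y$ gives the observations
\[
\hat\theta_{h,t}=\theta_{h,t}+\sigma_h\xi_{h,t},\qquad \sigma_h=\sigma\sqrt{2/h},
\]
with independent standard Gaussian $\xi_{h,t}$. Their law for a given array $\Theta=\{\theta_{h,t}\}$ is denoted by $\PP_\Theta$. One tests
\begin{align*}
&\mathbf{H}_0:\ \theta_{h,t}\ge0\ \text{for all}\ h,t\\
\text{vs.}\quad&\mathbf{H}_1:\ \theta_{h,t}<0\ \text{for some}\ h,t.
\end{align*}
The evidence carried by one coefficient is measured by $S(\hat\theta_{h,t}/\sigma_h)$, where
\[
S(x)=\frac1{\Phi(x)}-1
\]
and $\Phi$ is the standard Gaussian distribution function. The function $S$ decreases continuously from $\infty$ to $0$. Since $\Phi(-z)\sim {\rm e}^{-z^2/2}/(z\sqrt{2\pi})$,
\begin{equation}\label{tail}
\log S(-z)=\frac{z^2}{2}+O(\log z),\quad z\to\infty.
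\end{equation}

We regard Theorem 3 of \cite{GP} as the main theorem of that paper. It finds the critical signal/noise ratio of the multi-level MAP test, and the results on the Bayes and adaptive tests are modelled on it. The only proof known to us is the original one. It approximates the maximum at each level with the help of Pyke's representation of order statistics, and combines the levels by a max-stability identity. It then inverts $S$ to second order and compares, in the mean, the resulting thresholds with an expression involving the entropy of the prior.

In this paper, we show that these steps can be dropped. The type II error probability is exactly a value of $\Phi$. Moreover, a spread-out prior puts almost all its mass on the levels whose weight is at least $k^{-2}$. Such a weight is negligible next to the number $2^{k-1}$ of coefficients at that level. So both the threshold of the test and the square root of the critical ratio equal $\sqrt{2\log n_h}+o(1)$, and no finer comparison is needed. The whole proof consists of Propositions \ref{p1} and \ref{p2} and Sections \ref{s2} and \ref{s3}.

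The ingredients have precedents. The threshold $\sqrt{2\log n_h}$, and the principle that searching over scales costs asymptotically nothing, are due to D\"umbgen and Spokoiny \cite{DS}. Walther and Perry \cite{WP} use an estimate like Proposition \ref{p1} for a Bonferroni scan with harmonic weights. Proposition \ref{p2} is a form of the power formula for weighted Bonferroni tests, see Wasserman and Roeder \cite{WR}; a related factorization appears in \cite{BG}. The comparison of an arbitrary prior with $k^{-2}$ is a variant of Barron's lemma in source coding \cite{B}, see also \cite[Section 5.10]{CT}. The use of Markov's inequality to exploit the hypotheses is kept from \cite{GP}.

Theorems \ref{t1}, \ref{t3}, \ref{t4}, and \ref{t5} below correspond to the theorems with the same numbers in \cite{GP}. No result of \cite{GP} is used in the proofs.

\section{Testing at a single resolution level}

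\subsection{A MAP test}

At a fixed level $h$, the MAP test compares $\max_tS(\hat\theta_{h,t}/\sigma_h)/n_h$ with a critical value $c$. In other words, it looks for a standardized coefficient below $-z$, where $S(-z)=cn_h$. The next fact shows that $z$ hardly depends on $c$, even if $c$ grows like a power of $k$. Denote
\[
u_h=\sqrt{2\log n_h}=\sqrt{2(k-1)\log2}.
\]

\begin{proposition}\label{p1}
As $k\to\infty$,
\begin{align}
R=u_h^2+O(\log k)\quad&\Longrightarrow\quad\sqrt R=u_h+o(1),\label{root}\\
\log S(-z)=\log n_h+O(\log k)\quad&\Longrightarrow\quad z=u_h+o(1).\label{quant}
\end{align}
The terms $o(1)$ are uniform when the terms $O(\log k)$ are.
\end{proposition}

\begin{proof}
In \eqref{root}, $|\sqrt R-u_h|\le|R-u_h^2|/u_h=O(k^{-1/2}\log k)$. In \eqref{quant}, we have $z\to\infty$, so \eqref{tail} gives first $z^2=O(k)$ and then $z^2=u_h^2+O(\log k)$. Now apply \eqref{root}.
\end{proof}

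\subsection{A Bayes test}

The Bayes test uses the mean instead of the maximum. When all the coefficients vanish, its statistic is $B_h=n_h^{-1}\sum_{t\in\mathcal{G}_h}S(\xi_{h,t})$. Let $\gamma$ be Euler's constant.

\begin{theorem}[Golubev and Pouet]\label{t1}
For every real $s\ne0$,
\[
\lim_{h\to0}\E\exp\bigl\{{\rm i}s(B_h-\log n_h+\gamma)\bigr\}
=\exp\Bigl\{{\rm i}s\log\frac1{|s|}-\frac{\pi|s|}2\Bigr\}.
\]
\end{theorem}

Stable limits in detection problems go back to Dobrushin \cite{D}. This theorem plays no role for the MAP test. We include it because it also has a proof of a few lines.

\section{Multi-level testing}

\subsection{MAP multi-level tests}

Fix $\alpha\in(0,1)$ and put $q_\alpha=-\log\log[1/(1-\alpha)]$. For a probability distribution $p$ on $\mathcal{H}$, the MAP test with weights $p$ has the critical level $q_\alpha$ and the statistic
\[
T^p=\sup_{h\in\mathcal{H}}\max_{t\in\mathcal{G}_h}
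\log\biggl[\frac{p_h}{n_h}S\biggl(\frac{\hat\theta_{h,t}}{\sigma_h}\biggr)\biggr].
\]
For $A\ge0$, let $\Theta_{\rho,\tau}(A)$ be the set of arrays with $\theta_{\rho,\tau}=-A$ and all other entries nonnegative. The type II error probability is
\[
\beta^p_{\rho,\tau}(A)=\sup_{\Theta\in\Theta_{\rho,\tau}(A)}\PP_\Theta\{T^p\le q_\alpha\}.
\]
It can be computed exactly. Define $z_h$ by
\begin{equation}\label{z}
S(-z_h)={\rm e}^{q_\alpha}n_h/p_h,
\end{equation}
with $z_h=\infty$ if $p_h=0$.

\begin{proposition}\label{p2}
$\beta^p_{\rho,\tau}(A)=\Phi(z_\rho-A/\sigma_\rho)$.
\end{proposition}

\begin{proof}
We have $T^p\le q_\alpha$ if and only if $\hat\theta_{h,t}/\sigma_h\ge-z_h$ for all $h,t$. The inequality with index $(\rho,\tau)$ holds with probability $\Phi(z_\rho-A/\sigma_\rho)$, which is therefore an upper bound. Enumerate the other indices, and take the $j$th coefficient so large that its inequality fails with probability at most $\eta2^{-j}$. The bound is then attained up to an arbitrary $\eta>0$.
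\end{proof}

Now let the level of the negative coefficient be drawn from a prior $\bp$ on $\mathcal{H}$, and let $\E_{\bp}$ denote the expectation over this level. For nonnegative amplitudes $\bA=\{A_h\}$, which may depend on $\bp$, put
\[
a_h=\frac{A_h}{\sigma_h},\qquad
\bar\beta^p_{\bp}(\bA)=\sum_{h\in\mathcal{H}}\frac{\bp_h}{n_h}\sum_{t\in\mathcal{G}_h}\beta^p_{h,t}(A_h).
\]
When $p=\bp$, we write $\bar\beta^M_{\bp}(\bA)$. As in \cite{GP}, $\bp\to0$ means that $\sup_h\bp_h\to0$.

The next theorem says that the weights of the test do not affect the limit.

\begin{theorem}\label{t2}
Let $p=\bp$, or let $p$ be a fixed distribution with $\log(1/p_h)=O(\log k)$ as $k\to\infty$. Then, as $\bp\to0$, uniformly in $\bA$,
\[
\bar\beta^p_{\bp}(\bA)=\E_{\bp}\Phi(u_h-a_h)+o(1).
\]
\end{theorem}

To state the main theorem, assume that the entropy $H=\E_{\bp}\log(1/\bp_h)$ is finite and that
\begin{equation}\label{C}
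\lim_{\bp\to0}\frac1{\log H}\,\E_{\bp}\Bigl|H-\log\frac1{\bp_h}\Bigr|=0.
\end{equation}
Denote
\[
R_h(q,H)=2(q+\log n_h+H)-\log\bigl[4\pi(q+\log n_h+H)\bigr].
\]

\begin{theorem}\label{t3}
Assume \eqref{C}, and let $R_h=R_h(q_\alpha,H)$ and $H^*=\log H$. If for some $x\in\mathbb{R}$ and $\epsilon>0$
\begin{equation}\label{L}
\lim_{\bp\to0}\frac1{H^*}\E_{\bp}\bigl[(a_h-x)^2+\epsilon H^*-R_h\bigr]_+=0,
\end{equation}
then
\[
\liminf_{\bp\to0}\bar\beta^M_{\bp}(\bA)\ge1-\Phi(x).
\]
If for some $\epsilon>0$
\begin{equation}\label{U}
\lim_{\bp\to0}\frac1{H^*}\E_{\bp}\bigl[R_h+2\sqrt{\epsilon H^*}\,a_h-a_h^2\bigr]_+=0,
\end{equation}
then
\[
\lim_{\bp\to0}\bar\beta^M_{\bp}(\bA)=0.
\]
\end{theorem}

\begin{rem}
The hypotheses are those of \cite[Theorem 3]{GP}. The lower bound there is the smaller quantity $(1-\alpha)[1-\Phi(x)]$. That bound holds even if the supremum over $\Theta_{\rho,\tau}(A)$ is replaced by the infimum. Indeed, for a standard Gaussian $\xi$ we have $\PP\{S(\xi)\le s\}=(1+1/s)^{-1}\ge{\rm e}^{-1/s}$. So, whatever the nonnegative coefficients are, their inequalities in Proposition \ref{p2} hold simultaneously with probability at least $\prod_h\exp(-p_h{\rm e}^{-q_\alpha})=1-\alpha$, independently of $\hat\theta_{\rho,\tau}$.
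\end{rem}

\subsection{Multi-level Bayes tests}

The multi-level Bayes test of \cite{GP} has the statistic
\[
T^B=\sum_{h:\,\bp_h>0}\bp_h\biggl[\frac1{n_h}\sum_{t\in\mathcal{G}_h}
S\biggl(\frac{\hat\theta_{h,t}}{\sigma_h}\biggr)-\log\frac{n_h}{\bp_h}-\gamma+1\biggr].
\]
We read the series as the upper limit of its partial sums. The critical level $q^\circ_\alpha$ is a quantile of a stable law. We use only that it is a constant, which must be positive for $\log q_\alpha^\circ$ below to make sense.

Define $\beta^B_{\rho,\tau}(A)$ and $\bar\beta^B_{\bp}(\bA)$ as before, with the event $\{T^B\le q^\circ_\alpha\}$. Let $\bar\beta^{B,0}_{\bp}(\bA)$ be the same average when, instead of taking the supremum, we set all the nonnegative coefficients to zero. Finally, put
\[
K=H+\E_{\bp}\log n_h\le\infty.
\]

\begin{theorem}\label{t4}
Assume \eqref{C}, and let $R_h=R_h(\log q_\alpha^\circ,H)$ and $H^*=\log H$. Then, as $\bp\to0$:
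\begin{enumerate}
\item Condition \eqref{L} implies $\liminf\bar\beta^B_{\bp}(\bA)\ge1-\Phi(x)$.
\item Condition \eqref{U} implies $\bar\beta^{B,0}_{\bp}(\bA)\to0$. If $\log K=O(H)$, it also implies $\bar\beta^B_{\bp}(\bA)\to0$.
\item There are priors and amplitudes satisfying \eqref{C} and \eqref{U} for which $\bar\beta^B_{\bp}(\bA)\to1$.
\end{enumerate}
\end{theorem}

\begin{rem}
Theorem 4 of \cite{GP} asserts that \eqref{C} and \eqref{U} alone give $\bar\beta^B_{\bp}(\bA)\to0$. By part 3, this is not so. The argument there gives the other terms of $T^B$ the law they have when their coefficients vanish. It therefore concerns $\bar\beta^{B,0}_{\bp}$, since positive coefficients lower $T^B$ and can mask the negative one.
\end{rem}

\section{Adaptive multi-level tests}

Consider the priors
\[
\bp^{\omega,\nu}_h=\nu(k/\omega)\Big/\sum_{j=1}^\infty\nu(j/\omega),\qquad\omega\to\infty,
\]
where $\nu$ is a probability density on $\mathbb{R}^+$ for which the sum is finite. We assume only that $\nu$ is bounded, and bounded away from zero on some interval. This covers the bounded continuous densities of \cite{GP}. The entropy and moment conditions imposed there are not needed.

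The adaptive test is the MAP test with the weights
\[
\Pi_h=[\psi_m(k)]^{-\varepsilon}-[\psi_m(k+1)]^{-\varepsilon},
\]
where $\psi_0(s)=1+\log s$, $\psi_l=\psi_0\circ\psi_{l-1}$, and the integer $m$ and $\varepsilon\in(0,1)$ are fixed. Denote
\[
\widetilde R_h=R_h(q_\alpha,\log\omega),\qquad R_h^+=\widetilde R_h+\log\log\omega.
\]

\begin{theorem}\label{t5}
Let $\bp=\bp^{\omega,\nu}$ and $H^*=\log\log\omega$. Let $p$ be either $\bp$ or $\Pi$, and let $R_h$ be either $\widetilde R_h$ or $R_h^+$. Then, as $\omega\to\infty$, Condition \eqref{L} implies $\liminf\bar\beta^p_{\bp}(\bA)\ge1-\Phi(x)$, and Condition \eqref{U} implies $\bar\beta^p_{\bp}(\bA)\to0$.
\end{theorem}

The choice $(\Pi,R_h^+)$ gives Theorem 5 of \cite{GP}, and the choice $(\bp,\widetilde R_h)$ gives its Corollary 1. The proof checks that Theorem \ref{t2} applies to $\Pi$. Hence, for arbitrary priors $\bp\to0$,
\[
\sup_{\bA}\bigl|\bar\beta^\Pi_{\bp}(\bA)-\bar\beta^M_{\bp}(\bA)\bigr|\to0.
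\]
So the extra term $\log\log\omega$ has no effect on the limiting error probability. Terms of this size may still matter in finite samples, see \cite{WP}.

\section{Appendix}

\subsection{Proof of Theorem \ref{t1}}

For a standard Gaussian $\xi$, the variable $\Phi(\xi)$ is uniform, so
\[
\PP\{S(\xi)>v\}=\frac1{1+v}=\int_0^\infty{\rm e}^{-vy}{\rm e}^{-y}\,dy,\quad v\ge0.
\]
This is the classical representation of a Pareto law as a mixture of exponential laws (on the transforms of Pareto laws, see Seal \cite{S}). For $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, integration by parts gives
\begin{equation}\label{lap}
\E{\rm e}^{-\lambda S(\xi)}=\int_0^\infty\frac{y\,{\rm e}^{-y}}{y+\lambda}\,dy
=1+\lambda\log\lambda-\lambda\int_0^\infty{\rm e}^{-y}\log(y+\lambda)\,dy.
\end{equation}
As $\lambda\to0$, the last integral tends to $\int_0^\infty{\rm e}^{-y}\log y\,dy=-\gamma$ by dominated convergence, because $y\le|y+\lambda|\le y+1$. Thus
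\[
\E{\rm e}^{-\lambda S(\xi)}=\exp\{\lambda[\log\lambda+\gamma+o(1)]\}.
\]
Take $\lambda=-{\rm i}s/n_h$ and raise this to the power $n_h$. The required limit is $\exp\{-{\rm i}s\log(-{\rm i}s)\}=\exp\{{\rm i}s\log(1/|s|)-\pi|s|/2\}$. \qed

\subsection{Proof of Theorem \ref{t2}}\label{s2}

We say that a relation holds \emph{typically} if it holds on a set of levels whose $\bp$-probability tends to $1$, with all terms $O(\cdot)$ and $o(\cdot)$ uniform on this set.

Let $\delta=\sup_h\bp_h$. The levels with $\bp_h<k^{-2}$ have total mass at most $\sum_k\min(\delta,k^{-2})$, which tends to $0$ with $\delta$. So, typically,
\begin{equation}\label{typ}
k^{-2}\le\bp_h\le\delta.
\end{equation}
On these levels $k\ge\delta^{-1/2}\to\infty$, and $\log(1/p_h)=O(\log k)$ for both choices of $p$. Hence $z_h=u_h+o(1)$ by \eqref{z} and \eqref{quant}. By Proposition \ref{p2}, $\bar\beta^p_{\bp}(\bA)=\E_{\bp}\Phi(z_h-a_h)$. The theorem follows, since $\Phi$ is bounded and Lipschitz. \qed

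\subsection{Proof of Theorem \ref{t3}}\label{s3}

We have $H\ge\log(1/\delta)\to\infty$. By \eqref{C}, Markov's inequality, and \eqref{typ}, typically
\[
H/2\le H-\log H\le\log(1/\bp_h)\le2\log k.
\]
Therefore
\begin{equation}\label{key}
H^*\to\infty\quad\text{and, typically,}\quad H^*=O(\log k),\quad R_h=u_h^2+O(\log k).
\end{equation}
Put $b=\sqrt{\epsilon H^*}$. By \eqref{key} and \eqref{root}, typically $\sqrt{R_h}=u_h+o(1)$ and $\sqrt{R_h}>b$.

\medskip\noindent
\textbf{I. A lower bound.} By Markov's inequality, the bracket in \eqref{L} is typically at most $b^2$. This means that $(a_h-x)^2\le R_h$, so $a_h\le u_h+x+o(1)$. Theorem \ref{t2} gives $\bar\beta^M_{\bp}(\bA)\ge\Phi(-x)+o(1)$.

\medskip\noindent
\textbf{II. An upper bound.} Likewise, the bracket in \eqref{U} is typically at most $b^2$. This means that $(a_h-b)^2\ge R_h$. Since $a_h-b\ge-b>-\sqrt{R_h}$, we get $a_h\ge b+\sqrt{R_h}=b+u_h+o(1)$. Theorem \ref{t2} gives $\bar\beta^M_{\bp}(\bA)\le\Phi(-b)+o(1)\to0$. \qed

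\subsection{Proof of Theorem \ref{t4}}

Steps I and II of Section \ref{s3} use only \eqref{key} and the conclusion of Theorem \ref{t2}. Both remain true if $q_\alpha$ is replaced by any constant in the test and by any other constant in $R_h$.

Put $w_h=\bp_h/n_h$ and $K'=K+q^\circ_\alpha+\gamma-1$. Since $K\ge H$, we have $K'\to\infty$. For $K<\infty$, the event $\{T^B\le q_\alpha^\circ\}$ is
\[
\sum_{h,t}w_hS(\hat\theta_{h,t}/\sigma_h)\le K'.
\]
All the terms are nonnegative, so this event forces the term with index $(\rho,\tau)$ to be at most $K'$. Conversely, the $j$th of the other coefficients can be taken so large that its term exceeds $\eta2^{-j}$ with probability at most $\eta2^{-j}$. Letting $\eta\to0$, we obtain
\begin{equation}\label{zB}
\beta^B_{\rho,\tau}(A)=\Phi(z_\rho^B-A/\sigma_\rho),\qquad S(-z^B_h)=K'/w_h.
\end{equation}
For $K=\infty$, the same choice gives $T^B=-\infty$ with probability at least $1-\eta$, so \eqref{zB} holds with $z_h^B=\infty$.

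\medskip\noindent
\textbf{I. A lower bound.} Once $K'\ge{\rm e}^{q_\alpha}$, comparing \eqref{zB} with \eqref{z} gives $\bar\beta^B_{\bp}(\bA)\ge\bar\beta^M_{\bp}(\bA)$. Part 1 now follows from Step I of Section \ref{s3}.

\medskip\noindent
\textbf{II. Upper bounds.} If $\log K=O(H)$, then typically $\log K'=O(\log k)$. So $z_h^B=u_h+o(1)$ by \eqref{typ} and \eqref{quant}. Thus the conclusion of Theorem \ref{t2} holds for $\bar\beta^B_{\bp}$, and Step II of Section \ref{s3} applies.

To bound $\bar\beta^{B,0}_{\bp}$, let $\theta_{\rho,\tau}=-A_\rho$, let all the other coefficients vanish, and write
\[
T^B=1-2\gamma+\sum_{h,t}V_{h,t},\qquad V_{h,t}=w_h\bigl[S(\hat\theta_{h,t}/\sigma_h)+\log w_h+\gamma\bigr].
\]
For $w>0$, \eqref{lap} gives $\E{\rm e}^{-wS(\xi)}\le1+w(\log w+\gamma)\le{\rm e}^{w(\log w+\gamma)}$. Hence $\E{\rm e}^{-V_{h,t}}\le1$ for $(h,t)\ne(\rho,\tau)$. By Markov's inequality, Fatou's lemma, independence, and the bound $w\log(1/w)\le1$, for any $M>0$,
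\begin{align*}
\PP_\Theta\{T^B\le q_\alpha^\circ\}&\le{\rm e}^{q^\circ_\alpha}\,\E{\rm e}^{-T^B}
\le C\,\E{\rm e}^{-w_\rho S(\xi-a_\rho)}\\
&\le C{\rm e}^{-M}+C\,\PP\{w_\rho S(\xi-a_\rho)\le M\},
\end{align*}
where $C=\exp(q_\alpha^\circ+2\gamma)$. By Proposition \ref{p2}, the last probability is the type II error probability of the MAP test with weights $\bp$ and critical level $\log M$. Under \eqref{U}, its average tends to $0$. Letting $M\to\infty$ completes part 2.

\medskip\noindent
\textbf{III. A counterexample.} Let $\bp$ be uniform on the $N$ levels $k=1,\ldots,N-1$ and $k=2^{N^2}$, where $N\to\infty$. The expectation in \eqref{C} is zero. Take $a_h=\sqrt{R_h}+2\sqrt{\epsilon H^*}$, so that the expectation in \eqref{U} is zero as well.

The last level makes $\log K'\ge(1+o(1))N^2\log2$. Since $S(-z_h^B)\ge K'$ and $2\log2>1$, \eqref{tail} shows that $z_h^B\ge N$ for all $h$ when $N$ is large. On the other hand, $a_h=O(\sqrt N)$ for $k<N$. By \eqref{zB},
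\[
\bar\beta^B_{\bp}(\bA)\ge(1-1/N)\,\Phi\bigl(N-O(\sqrt N)\bigr)\to1.
\]
This proves part 3. \qed

\subsection{Proof of Theorem \ref{t5}}

For $s\ge1$ we have $1\le\psi_l(s)\le s$. By the mean value theorem, for some $s\in(k,k+1)$,
\[
\Pi_h=\frac{\varepsilon}{s\,\psi_0(s)\cdots\psi_{m-1}(s)\,[\psi_m(s)]^{1+\varepsilon}}
\ge\frac{\varepsilon}{(k+1)^{m+3}}.
\]
So Theorem \ref{t2} applies to $p=\Pi$ as well as to $p=\bp$.

Since $\nu$ is bounded away from zero on an interval, $\sum_j\nu(j/\omega)\ge c\,\omega$ for some $c>0$ and all large $\omega$. As $\nu$ is bounded, $\delta=O(1/\omega)$. Thus $\bp\to0$ and, by \eqref{typ}, typically $\log\omega=O(\log k)$. This gives \eqref{key} for $H^*=\log\log\omega$ and for both choices of $R_h$. Steps I and II of Section \ref{s3} now apply without change. \qed

\end{document}
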